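\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Lc}{{\mathcal L}}
\newcommand{\Oc}{{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Reachable spaces of linear systems with finite horizon:\\
a resolvent formula for the saturation time}
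\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the space $H_t$ of states that a system $y'=Ay+Bu$ in Hilbert spaces can reach from rest, in time $t$, with finite energy. Here $A$ generates an arbitrary $C_0$-semigroup and $B$ is admissible. The space $H_t$ grows strictly up to a time $\tau\in[0,\infty]$ and is constant afterwards. We prove that $\tau$ is exactly the limit, as $\sigma\to+\infty$, of the best constant in an $L^2$--$L^\infty$ inequality for $B^*(s-A^*)^{-1}$ on the line $\re s=\sigma$ (Theorem \ref{th:main}). No controllability, compactness or spectral assumption is made, and the control space may be infinite dimensional.

For quasi-contraction semigroups, $\tau$ is at most a limit of traces of twice the real part of the resolvent of $A$. Equality holds for every approximately controllable system with a single input (Theorem \ref{th:trace}).

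The results apply when null controllability fails. The reachable space of Grushin and Kolmogorov equations on a bounded cylinder, controlled from a strip, does not depend on time (Theorem \ref{th:degenerate}). For the heat equation on the line with control $b(x)u$, $b\in L^\infty$, it is independent of time if and only if $|b|^2dx$ is doubling at some fixed scale, and otherwise it grows for ever (Theorem \ref{th:heat}).
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the states that a linear system can reach from rest with finite energy, and the way they depend on the time allowed. These states form the domain of the minimum energy function. That function is the rate function in the large deviation problems of non-equilibrium physics (see e.g.\ \cite{BDGJL}) which motivate the work of Acquistapace and Gozzi \cite{AG1,AG2}.

In finite dimension the reachable space does not depend on time, by the Cayley--Hamilton theorem. In infinite dimension it may. The analysis of the Riccati equation in \cite{AG1} requires it to be eventually constant, and this is obtained there from null controllability. The same paper notes that constancy also holds in a selfadjoint commuting case, with no controllability at all, and gives a transport equation whose reachable space changes with time \cite[Appendix C]{AG1}. So null controllability is not what decides the matter. We give a necessary and sufficient condition, together with the exact time at which the growth stops.

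\subsection{The problem and the main results}

Let $X$ and $U$ be Hilbert spaces and consider
\begin{equation}\label{eq:state}
y'(r)=Ay(r)+Bu(r),\quad r\in[0,t],\qquad y(0)=0,
\end{equation}
where $A$ generates a $C_0$-semigroup with growth bound $\omega_0$ and $B$ is admissible (see Subsection \ref{ss:assumptions}). The minimum energy and the reachable space are
\[
V(t,x)=\inf\Big\{\frac12\int_0^t\|u(r)\|^2\ud r:\ y(t)=x\Big\},\qquad
H_t=\{x\in X: V(t,x)<\infty\}.
\]
It is elementary that $H_t$ is strictly increasing on an interval $]0,\tau[$ and constant on $]\tau,\infty[$. We call $\tau\in[0,\infty]$ the \emph{saturation time}.

Put $R(s)=(s-A)^{-1}$. For $\sigma>\omega_0$ let $w(\sigma)\in[0,\infty]$ be the best constant in
\begin{equation}\label{eq:resolvent}
\sup_{\xi\in\R}\|B^*R(\sigma+i\xi)^*z\|^2\le
\frac{w(\sigma)}{2\pi}\int_\R\|B^*R(\sigma+i\xi)^*z\|^2\ud\xi\qquad\forall z\in X.
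\end{equation}
Our main result (Theorem \ref{th:main}) is that, for every such system,
\begin{equation}\label{eq:main}
\tau=\inf_{\sigma>\omega_0}w(\sigma)=\lim_{\sigma\to+\infty}w(\sigma).
\end{equation}
For an exactly controllable system, \eqref{eq:main} is therefore a formula for the minimal control time. For an exponentially stable semigroup, $w$ also governs the ratio between the finite and the infinite horizon energies (Theorem \ref{th:energy}).

If $\|e^{tA}\|\le e^{\gamma t}$ for some real $\gamma$, set
\begin{equation}\label{eq:delta}
\delta(A)=\lim_{\sigma\to+\infty}\ \sup_{\xi\in\R}\ \tr\big[R(\sigma+i\xi)+R(\sigma+i\xi)^*\big].
\end{equation}
We prove that $\tau\le\delta(A)$ for every $B$. If the system has $m<\infty$ inputs and the reachable states are dense, then also $\tau\ge\delta(A)/m$ (Theorem \ref{th:trace}). For such a system with one input we get $\tau=\delta(A)$, whatever the actuator. No basis of eigenvectors is required, and $A$ may have empty spectrum.

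Finally we treat parabolic equations with infinitely many inputs which are not null controllable. The heat equation on $\R$ is null controllable from a set $E$ exactly when $E$ is thick \cite{EV,WWZZ}. We show that its reachable space is independent of time exactly when, for some $\rho,C>0$,
\[
|E\cap[a-2\rho,a+2\rho]|\le C\,|E\cap[a-\rho,a+\rho]|\qquad\forall a\in\R .
\]
Some sets of finite measure have this property. In higher dimension the corresponding condition is necessary but not sufficient (Theorem \ref{th:heat}).

We now describe the closest earlier work. Time invariance was proved by Fattorini \cite{Fat} for the heat equation with boundary control, and by Seidman \cite{Sei} for null controllable systems. Goldys and van Neerven \cite[Theorem 3.5]{GvN} proved it when $e^{tA}$ restricts to a $C_0$-semigroup on the range of $B$. For stable systems, $H_t$ equals the infinite horizon reachable space if and only if $e^{tA}$ is a strict contraction of the latter (\cite{CG}, \cite[Proposition 2.5]{GvN}). This is a reformulation, and it does not identify the times $t$ for which it holds. For delay systems, upper bounds on the time needed for reachability are given in \cite{BJL,Fue}. For conservative systems, the resolvent test of Burq--Zworski \cite{BZ} and Miller \cite{Mil} characterizes exact controllability and provides a sufficient time, in general not the minimal one.

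When $A$ is diagonal the question becomes one on families of exponentials (see \cite{AI}). With one input, imaginary spectra are covered by the Ingham--Beurling theorems \cite{BKL,Meh} and real spectra by the M\"untz--Schwartz theorem, in the uniform form of \cite{BE}; for complex nodes see also \cite{OS}. We claim no novelty for these scalar cases. We know of no earlier exact formula for $\tau$ that is valid for general systems.

The proof of \eqref{eq:main} is short, and it takes an idea from scattering theory. The number $w(\sigma)$ plays the role of the peak value of Smith's lifetime matrix \cite{Smi}. Our Lemma \ref{lm:moment} is an inequality version of the Eisenbud--Wigner relation between that matrix and the mean sojourn time, as formulated by Lax and Phillips \cite{LP}, who also give a related trace formula. In the scalar case it is close to the Bernstein inequalities for model spaces \cite{Dya}. The new point is that this inequality bounds $\tau$ with constant one, and that the bound becomes exact when the energy is discounted at a rate $\sigma\to+\infty$. The trace formula is then read off from the Lyapunov equation, written in the principal components of Moore \cite{Moo}.

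\subsection{Plan of the paper}

Section \ref{s:problem} contains the assumptions and the definition of $\tau$. In Section \ref{s:delay} we prove two estimates on $w$. Section \ref{s:main} contains the general results.
\begin{itemize}
\item Subsection \ref{ss:formula} proves formula \eqref{eq:main}.
\item Subsection \ref{ss:energy} compares finite and infinite horizon.
\item Subsection \ref{ss:trace} proves the trace formula.
\item Subsection \ref{ss:sectorial} applies it to sectorial generators.
\end{itemize}
Section \ref{s:examples} treats four families of examples. The Appendix recalls some facts on operator ranges and proves two auxiliary lemmas.

\section{Minimum energy problems}\label{s:problem}

\subsection{Assumptions}\label{ss:assumptions}

The following is in force throughout.

\begin{Assumption}\label{hp:main}
\begin{itemize}
\item[]
\item[(i)] $X$ and $U$ are separable complex Hilbert spaces.
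\item[(ii)] $A$ generates a $C_0$-semigroup on $X$, with growth bound $\omega_0$.
\item[(iii)] $B\ne0$ is an admissible control operator: $B^*\in\Lc(D(A^*),U)$, and for each $t>0$ there is $C_t$ such that
$\int_0^t\|B^*e^{rA^*}z\|^2\ud r\le C_t\|z\|^2$ for all $z\in D(A^*)$.
\end{itemize}
\end{Assumption}

Every $B\in\Lc(U,X)$ is admissible. In general the map $\Lc_t:u\mapsto y(t)$ defined by \eqref{eq:state} is bounded from $L^2(0,t;U)$ to $X$. Moreover, for $\re s>\omega_0$ the operator $R(s)B$ belongs to $\Lc(U,X)$ and has adjoint $B^*R(s)^*$; see \cite[Chapter 4]{TW}.

The next assumption is used only where it is mentioned.

\begin{Assumption}\label{hp:qc}
The semigroup is quasi-contractive: for some $\gamma\in\R$ we have $\|e^{tA}\|\le e^{\gamma t}$ for all $t\ge0$.
\end{Assumption}

\begin{Remark}\label{rm:reductions}
Real systems are covered by complexification. Adding a multiple of the identity to $A$, or passing to an equivalent norm on $X$, does not change the spaces $H_t$.
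\end{Remark}

\subsection{General formulation}

For $z\in D(A^*)$ we call $\ph_z(r)=B^*e^{rA^*}z$, $r\ge0$, an \emph{output}. Outputs are continuous and are $O(e^{\sigma r})$ for every $\sigma>\omega_0$. They form a vector space $\Oc$ which is invariant under the left shifts $\ph\mapsto\ph(a+\cdot)$, $a\ge0$. For $\re s=\sigma>\omega_0$ we write
\[
\|\ph\|_\sigma^2=\int_0^\infty e^{-2\sigma r}\|\ph(r)\|^2\ud r,\qquad
\hat\ph(s)=\int_0^\infty e^{-sr}\ph(r)\ud r,
\]
so that $\hat\ph_z(\bar s)=B^*R(s)^*z$. By admissibility, the formulas
\[
\ip{Q_tz}{z}=\int_0^t\|\ph_z(r)\|^2\ud r,\qquad \ip{G_\sigma z}{z}=\|\ph_z\|_\sigma^2
\]
define bounded non-negative operators on $X$. The first one is the controllability operator $\Lc_t\Lc_t^*$. The second one is the infinite horizon controllability operator of the stable pair $(A-\sigma,B)$. With the conventions of Appendix \ref{a:ranges} we have the classical formulas
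\[
H_t=\Ran Q_t^{1/2},\qquad V(t,x)=\tfrac12\|Q_t^{-1/2}x\|^2 .
\]
For $t<t'$ we have $H_t\subseteq H_{t'}$, with equality if and only if $Q_{t'}\le CQ_t$ for some $C$.

\begin{Definition}
The saturation time is
\[
\tau=\inf\{t>0:\ H_t=H_{t'}\text{ for some }t'>t\},\qquad\inf\emptyset=+\infty.
\]
\end{Definition}

\begin{Proposition}\label{pr:tau}
If $H_t=H_{t'}$ for some $t'>t>0$, then $G_{\sigma_0}\le C'Q_t$ for some $\sigma_0>\max(\omega_0,0)$ and some $C'$. Consequently $t\mapsto H_t$ is strictly increasing on $]0,\tau[$ and constant on $]\tau,\infty[$.
\end{Proposition}

\begin{proof}
Let $Q_{t'}\le CQ_t$ and $h=t'-t$. For $\ph\in\Oc$ set $N(a)=\int_a^{a+t}\|\ph\|^2$. By shift invariance,
\[
N(a+h)\le\int_a^{a+t'}\|\ph\|^2\le CN(a).
\]
Hence $\int_{kh}^{kh+t'}\|\ph\|^2\le C^{k+1}N(0)$ for every integer $k\ge0$. These intervals cover $[0,\infty[$, so the first claim holds once $e^{2\sigma_0h}>C$. For every $t''>t$ we then have $Q_{t''}\le e^{2\sigma_0t''}G_{\sigma_0}\le C'e^{2\sigma_0t''}Q_t$, and so $H_{t''}=H_t$. The rest follows from the definition of $\tau$.
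\end{proof}

\section{The delay function}\label{s:delay}

\begin{Definition}
For $\re s=\sigma>\omega_0$ we set
\[
W(s)=\sup_{\|u\|\le1}\|G_\sigma^{-1/2}R(s)Bu\|^2\in[0,\infty],\qquad
w(\sigma)=\sup_{\xi\in\R}W(\sigma+i\xi).
\]
We call $w$ the delay function of the system.
\end{Definition}

By Proposition \ref{pr:douglas} and the density of $D(A^*)$, $W(s)$ is the best constant in
\begin{equation}\label{eq:W}
\|\hat\ph(\bar s)\|^2\le W(s)\,\|\ph\|_\sigma^2\qquad\forall\ph\in\Oc .
\end{equation}
By Plancherel's theorem, $w(\sigma)$ is then the best constant in \eqref{eq:resolvent}. It also follows from \eqref{eq:W} that, for an orthogonal direct sum of systems, $W$ is the supremum of the functions $W$ of the summands.

\begin{Remark}
Drive the pair $(A-\sigma,B)$ by the periodic input $e^{i\xi r}u$. The periodic response passes through the state $R(\sigma+i\xi)Bu$. So $W(\sigma+i\xi)$ is the largest ratio between the minimum energy of such a state and the power of the input, and it has the dimension of a time. It involves only the stationary problem: $G_\sigma^{-1}$ is the solution of the algebraic Riccati equation considered in \cite{AG2}, for the pair $(A-\sigma,B)$.
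\end{Remark}

The basic estimate is the following. Its constant does not depend on the dimension of $U$.

\begin{Lemma}\label{lm:moment}
Let $F$ be a vector space of continuous, exponentially decaying functions from $[0,\infty[$ to $U$, invariant under left shifts. Suppose that
\[
\|\hat f(i\xi)\|^2\le c\,\|f\|_{L^2}^2\qquad\forall f\in F,\ \forall\xi\in\R.
\]
Then
\[
\int_0^\infty r\,\|f(r)\|^2\ud r\le c\,\|f\|_{L^2}^2\qquad\forall f\in F.
\]
\end{Lemma}

\begin{proof}
We extend all functions by zero to $r<0$. By the Gram--Schmidt process, choose a finite or countable $L^2$-orthonormal family $(g_k)$ in $F$ whose span is dense in $F$. For fixed $\xi\in\R$ and $u\in U$, the linear functional $g\mapsto\ip{\hat g(i\xi)}{u}$ has norm at most $\sqrt c\,\|u\|$ on $F$. Hence
\begin{equation}\label{eq:bessel}
\sum_k|\ip{u}{\hat g_k(i\xi)}|^2\le c\,\|u\|^2 .
\end{equation}
Fix $f\in F$ and define
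\[
h_k(a)=\int_0^\infty\ip{f(a+r)}{g_k(r)}\ud r,\qquad a\in\R .
\]
Then $h_k\in L^1(\R)\cap L^2(\R)$, and its Fourier transform is $\ip{\hat f(i\xi)}{\hat g_k(i\xi)}$. For $a\ge0$ the restriction of $f(a+\cdot)$ to $[0,\infty[$ belongs to $F$, so Parseval's identity gives
\[
\int_a^\infty\|f(r)\|^2\ud r=\sum_k|h_k(a)|^2 .
\]
We integrate over $a\ge0$. Using Plancherel's theorem, and then \eqref{eq:bessel} with $u=\hat f(i\xi)$, we get
\begin{align*}
\int_0^\infty r\|f(r)\|^2\ud r&\le\sum_k\int_\R|h_k(a)|^2\ud a
=\frac1{2\pi}\int_\R\sum_k|\ip{\hat f(i\xi)}{\hat g_k(i\xi)}|^2\ud\xi\\
&\le\frac c{2\pi}\int_\R\|\hat f(i\xi)\|^2\ud\xi=c\,\|f\|_{L^2}^2 .\qedhere
\end{align*}
\end{proof}

\begin{Proposition}\label{pr:upper}
Let $\sigma>\omega_0$ and $w(\sigma)<\infty$. For every non-zero $\ph\in\Oc$ we have
\begin{equation}\label{eq:logder}
-\frac{\mathrm d}{\mathrm d\sigma}\log\|\ph\|_\sigma^2\le2w(\sigma)
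\end{equation}
and
\begin{equation}\label{eq:cheb}
\|\ph\|_\sigma^2\le\frac t{t-w(\sigma)}\int_0^te^{-2\sigma r}\|\ph(r)\|^2\ud r\qquad\forall t>w(\sigma).
\end{equation}
In particular $H_t=\Ran G_\sigma^{1/2}$ for all $t>w(\sigma)$.
\end{Proposition}

\begin{proof}
By \eqref{eq:W}, Lemma \ref{lm:moment} applies to $F=\{e^{-\sigma\cdot}\ph:\ph\in\Oc\}$ with $c=w(\sigma)$. Thus
\[
\int_0^\infty re^{-2\sigma r}\|\ph(r)\|^2\ud r\le w(\sigma)\|\ph\|_\sigma^2,
\]
which is \eqref{eq:logder}. It follows that $\int_t^\infty e^{-2\sigma r}\|\ph\|^2\ud r\le t^{-1}w(\sigma)\|\ph\|_\sigma^2$, which gives \eqref{eq:cheb}. So $G_\sigma\le CQ_t$ when $t>w(\sigma)$, while $Q_t\le e^{2|\sigma|t}G_\sigma$ always holds.
\end{proof}

The second estimate goes in the opposite direction.

\begin{Proposition}\label{pr:lower}
Let $\sigma_0>\omega_0$ and $t,K>0$ be such that
\[
\|\ph\|_{\sigma_0}^2\le K\int_0^te^{-2\sigma_0r}\|\ph(r)\|^2\ud r\qquad\forall\ph\in\Oc.
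\]
Then, for all $\eta,\theta>0$,
\begin{equation}\label{eq:lower}
w(\sigma_0+\eta)\le(1+\theta)\Big(t+\frac{\log(1+K/\theta)}{2\eta}\Big).
\end{equation}
\end{Proposition}

\begin{proof}
Put $\sigma=\sigma_0+\eta$, $f=e^{-\sigma_0\cdot}\ph$ and $\eps=\theta K^{-1}e^{-2\eta t}$. The hypothesis gives $\|f\|_{L^2}^2\le Ke^{2\eta t}\|\ph\|_\sigma^2$, hence
\[
\int_0^\infty(e^{-2\eta r}+\eps)\|f(r)\|^2\ud r\le(1+\theta)\|\ph\|_\sigma^2 .
\]
For $\re s=\sigma$ the Cauchy--Schwarz inequality now yields
\[
\|\hat\ph(\bar s)\|^2\le\Big(\int_0^\infty e^{-\eta r}\|f(r)\|\ud r\Big)^2
\le(1+\theta)\|\ph\|_\sigma^2\int_0^\infty\frac{e^{-2\eta r}}{e^{-2\eta r}+\eps}\ud r .
\]
The last integral equals $(2\eta)^{-1}\log(1+1/\eps)$, and $1+1/\eps\le e^{2\eta t}(1+K/\theta)$.
\end{proof}

\section{The saturation time}\label{s:main}

\subsection{The resolvent formula}\label{ss:formula}

\begin{Theorem}\label{th:main}
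Under Assumption \ref{hp:main},
\[
\tau=\inf_{\sigma>\omega_0}w(\sigma)=\lim_{\sigma\to+\infty}w(\sigma)\qquad\text{in }[0,\infty].
\]
Moreover, if $w(\sigma)<\infty$, then $H_t=\Ran G_\sigma^{1/2}$ for every $t>\tau$.
\end{Theorem}

\begin{proof}
By Proposition \ref{pr:upper}, $\tau\le w(\sigma)$ for every $\sigma>\omega_0$. This settles the case $\tau=\infty$. If $\tau<\infty$, let $t>\tau$. By Proposition \ref{pr:tau}, the hypothesis of Proposition \ref{pr:lower} holds for some $\sigma_0$ and $K$. Letting $\eta\to\infty$ and then $\theta\to0$ in \eqref{eq:lower}, we find $\limsup_{\sigma\to\infty}w(\sigma)\le t$. The formula follows as $t\downarrow\tau$. The last assertion holds for $t>w(\sigma)$ by Proposition \ref{pr:upper}, and $H_t$ is constant for $t>\tau$.
\end{proof}

\begin{Corollary}
\begin{itemize}
\item[]
\item[(i)] $H_t$ is eventually constant if and only if \eqref{eq:resolvent} holds, with a finite constant, on some vertical line $\re s=\sigma>\omega_0$.
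\item[(ii)] $H_t$ is independent of $t>0$ if and only if $w(\sigma)\to0$ as $\sigma\to+\infty$.
\item[(iii)] If $H_t=X$ for some $t$, the infimum of all such $t$ is $\lim_{\sigma\to+\infty}w(\sigma)$.
\end{itemize}
\end{Corollary}

\begin{proof}
The first two properties mean $\tau<\infty$ and $\tau=0$. In (iii) the infimum is $\tau$, by Proposition \ref{pr:tau}.
\end{proof}

Theorem \ref{th:main} does not say whether the final space is already attained at $t=\tau$.

\subsection{Finite and infinite horizon}\label{ss:energy}

In this subsection the semigroup is exponentially stable, as in \cite{AG1}. We set
\[
Q_\infty=G_0,\qquad H=\Ran Q_\infty^{1/2},\qquad V_\infty(x)=\tfrac12\|Q_\infty^{-1/2}x\|^2 .
\]
Let $K(t)\in[1,\infty]$ be the best constant in $V(t,\cdot)\le K(t)V_\infty$, or equivalently in $Q_\infty\le K(t)Q_t$. It is finite exactly when $H_t=H$. In that case it is the norm in $\Lc(H)$ of the Riccati operator $P_V(t)$ of \cite[Proposition 4.8]{AG1}.

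\begin{Theorem}\label{th:energy}
Suppose that Assumption \ref{hp:main} holds with $\omega_0<0$.
\begin{itemize}
\item[(i)] $H_t=H$ for some $t$ if and only if $w(0)<\infty$. In this case $H_t=H$ for all $t>\tau$, and
\[
V_\infty(x)\le V(t,x)\le\frac t{t-w(0)}\,V_\infty(x)\qquad\forall x\in X,\ \forall t>w(0).
\]
\item[(ii)] Let $\beta>0$. Then $\log K(t)=O(t^{-\beta})$ as $t\to0^+$ if and only if $w(0)<\infty$ and $w(\sigma)=O(\sigma^{-1/(1+\beta)})$ as $\sigma\to+\infty$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) If $w(0)<\infty$, all the claims follow from Theorem \ref{th:main} and from \eqref{eq:cheb} with $\sigma=0$. Conversely let $K(t)<\infty$ and $q=1-1/K(t)<1$. Then $\int_t^\infty\|\ph\|^2\le q\|\ph\|_0^2$ on $\Oc$. By shift invariance, $\int_{kt}^\infty\|\ph\|^2\le q^k\|\ph\|_0^2$ for all $k\ge0$. Therefore
\[
\int_0^\infty\|\ph(r)\|\ud r\le\sqrt t\,\sum_{k\ge0}q^{k/2}\,\|\ph\|_0,
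\]
and $w(0)<\infty$.

(ii) Put $\alpha=1/(1+\beta)$. If $\log K(t)=O(t^{-\beta})$, then $w(0)<\infty$ by (i). Inequality \eqref{eq:lower} with $\sigma_0=0$, $\theta=1$, $\eta=\sigma$ and $t=\sigma^{-\alpha}$ gives $w(\sigma)=O(\sigma^{-\alpha})$.

Conversely, let $w(0)<\infty$ and $w(\sigma)\le C\sigma^{-\alpha}$ for large $\sigma$. For a non-zero output $\ph$, the function $\psi(\sigma)=\log\|\ph\|_\sigma^2$ is convex. So \eqref{eq:logder} gives $-\psi'(\sigma)\le2\min\{w(0),w(\sigma)\}$ for $\sigma\ge0$. After enlarging $C$, independently of $\ph$, we have $-\psi'(\sigma)\le2C\sigma^{-\alpha}$ for all $\sigma>0$. Integration yields
\begin{equation}\label{eq:integrated}
\|\ph\|_0^2\le\exp\Big(\frac{2C\sigma^{1-\alpha}}{1-\alpha}\Big)\|\ph\|_\sigma^2 .
\end{equation}
For small $t$ choose $\sigma$ so that $C\sigma^{-\alpha}=t/2$. Then $\|\ph\|_\sigma^2\le2\int_0^t\|\ph\|^2$ by \eqref{eq:cheb}, and $\sigma^{1-\alpha}=(2C/t)^\beta$. Hence $\log K(t)=O(t^{-\beta})$.
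\end{proof}

\subsection{The trace formula}\label{ss:trace}

From now until the end of Section \ref{s:main}, Assumption \ref{hp:qc} holds. For $\re s=\sigma>\gamma$ set $M(s)=R(s)+R(s)^*$. With $x=R(s)f$ we have
\begin{equation}\label{eq:Mpos}
\ip{M(s)f}{f}=2\re\ip{x}{(s-A)x}\ge2(\sigma-\gamma)\|x\|^2 .
\end{equation}
So $M(s)\ge0$, and $\tr M(s)\in[0,\infty]$ is well defined. The next lemma, proved in Appendix \ref{a:proofs}, shows that $\delta(A)$ is insensitive to bounded terms and to finitely many boundary conditions.

\begin{Lemma}\label{lm:delta}
\begin{itemize}
\item[]
\item[(i)] The function $\sigma\mapsto\sup_\xi\tr M(\sigma+i\xi)$ is non-increasing on $]\gamma,\infty[$. Hence the limit \eqref{eq:delta} exists in $[0,\infty]$.
\item[(ii)] $\delta(A+P)=\delta(A)$ for every $P\in\Lc(X)$.
\item[(iii)] If $A$ and $A'$ satisfy Assumption \ref{hp:qc} and their resolvents differ by an operator of finite rank, then $\delta(A)=\delta(A')$.
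\end{itemize}
\end{Lemma}

Let $X_0$ be the closure of $\bigcup_{t>0}H_t$, so that $X_0=(\ker G_\sigma)^\perp$. We call the system \emph{approximately controllable} if $X_0=X$. Since $e^{rA}H_t\subseteq H_{t+r}$, the semigroup leaves $X_0$ invariant. Let $A_0$ be the generator of its restriction, and let $M_0(s)$ be the corresponding operator on $X_0$. Thus $\ip{M_0(s)e}{e}=\ip{M(s)e}{e}$ for $e\in X_0$.

\begin{Proposition}\label{pr:trace}
Let $\re s>\gamma$. Then $W(s)\le\tr M_0(s)\le\tr M(s)$. If $\dim U=m<\infty$, then also $\tr M_0(s)\le m\,W(s)$.
\end{Proposition}

\begin{proof}
The inequality $\tr M_0(s)\le\tr M(s)$ holds because $M(s)\ge0$. Put $\sigma=\re s$.

\emph{Step 1: $B$ is bounded and $m<\infty$.} Here $\ph_z$ is defined for all $z\in X$, and $G_\sigma$ is of trace class. Choose an orthonormal basis $(e_n)$ of $X_0$ with $G_\sigma e_n=q_ne_n$ and $q_n>0$.

Given $z\in X$, let $p=R(s)^*z\in D(A^*)$. Then $\ph_z=\bar s\ph_p-\ph_p'$, and we obtain the Lyapunov equation in the form
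\[
2\re\ip{G_\sigma z}{p}=-\int_0^\infty\frac{\mathrm d}{\mathrm dr}\Big(e^{-2\sigma r}\|\ph_p(r)\|^2\Big)\ud r=\|B^*p\|^2 .
\]
For $z=e_n$ this reads
\begin{equation}\label{eq:lyap}
q_n\ip{M(s)e_n}{e_n}=\|B^*R(s)^*e_n\|^2 .
\end{equation}
If $z\in\ker G_\sigma$, then $\ph_z=0$ and so $B^*R(s)^*z=0$. Thus $R(s)B$ takes values in $X_0$. Let $u_1,\dots,u_m$ be an orthonormal basis of $U$. Dividing \eqref{eq:lyap} by $q_n$ and summing over $n$, we get, in $[0,\infty]$,
\[
\tr M_0(s)=\sum_{j=1}^m\sum_n\frac{|\ip{R(s)Bu_j}{e_n}|^2}{q_n}=\sum_{j=1}^m\|G_\sigma^{-1/2}R(s)Bu_j\|^2 .
\]
The right-hand side lies between $W(s)$ and $mW(s)$.

\emph{Step 2: $B$ is admissible and $m<\infty$.} Consider the bounded operator $B_1=R(s)B$. The functions $B_1^*e^{\cdot A^*}z=\ph_{R(s)^*z}$, $z\in X$, are exactly the elements of $\Oc$. So $(A,B_1)$ and $(A,B)$ have the same $W(s)$, by \eqref{eq:W}. The reachable spaces of $(A,B_1)$ are $R(s)H_t$. The closure of their union is the closure of $R(s)X_0=D(A_0)$, which is again $X_0$. Hence Step 1 applies.

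\emph{Step 3: $U$ is arbitrary.} Let $(u_j)$ be an orthonormal basis of $U$. The single-input system $(A,Bu_j)$ has outputs $\ph^j=\ip{\ph(\cdot)}{u_j}$, $\ph\in\Oc$, and its reachable states lie in $X_0$. By Step 2 and the positivity of $M(s)$,
\[
|\ip{\hat\ph(\bar s)}{u_j}|^2\le\tr M_0(s)\,\|\ph^j\|_\sigma^2 .
\]
Summing over $j$ gives $W(s)\le\tr M_0(s)$.
\end{proof}

\begin{Theorem}\label{th:trace}
Suppose that Assumptions \ref{hp:main} and \ref{hp:qc} hold.
\begin{itemize}
\item[(i)] $\tau\le\delta(A_0)\le\delta(A)$.
\item[(ii)] If $\dim U=m<\infty$, then $\delta(A_0)/m\le\tau\le\delta(A_0)$. In particular $\tau=0$ if and only if $\delta(A_0)=0$, and $\tau<\infty$ if and only if $\delta(A_0)<\infty$.
\item[(iii)] If $X_0$ has finite codimension, then $\delta(A_0)=\delta(A)$. Hence every approximately controllable single-input system satisfies
\[
\tau=\delta(A).
\]
\end{itemize}
\end{Theorem}

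\begin{proof}
Statements (i) and (ii) follow from Proposition \ref{pr:trace} and Theorem \ref{th:main}. If $X_0$ has codimension $k$, then $\tr M(s)\le\tr M_0(s)+2k/(\sigma-\gamma)$, because $\|M(s)\|\le2/(\sigma-\gamma)$. This gives (iii).
\end{proof}

In finite dimension $\delta(A)=0$. So (i) extends the consequence of the Cayley--Hamilton theorem recalled in the Introduction.

\subsection{The sectorial case}\label{ss:sectorial}

The following lemma is also proved in Appendix \ref{a:proofs}.

\begin{Lemma}\label{lm:form}
\begin{itemize}
\item[]
\item[(i)] Let $L\ge\lambda_0\ge0$ be selfadjoint. Suppose that $D(A)\subseteq D(L^{1/2})$ and $-\re\ip{Ax}{x}\ge\|L^{1/2}x\|^2$ on $D(A)$. Then $M(s)\le2(\sigma+L)^{-1}$ for $\re s=\sigma>-\lambda_0$.
\item[(ii)] Let $-A$ be associated with a densely defined closed form $\mathfrak a$ such that $\re\mathfrak a\ge0$ and $|\im\mathfrak a|\le\kappa\re\mathfrak a$. Let $L$ be the selfadjoint operator associated with $\re\mathfrak a$. Then (i) applies, and $M(\sigma)\ge2(1+\kappa)^{-2}(\sigma+L)^{-1}$ for $\sigma>0$.
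\end{itemize}
\end{Lemma}

\begin{Corollary}\label{co:sectorial}
Let $A$ and $L$ be as in Lemma \ref{lm:form}(ii).
\begin{itemize}
\item[(i)] If $\tr(1+L)^{-1}<\infty$, then $\tau=0$ for every admissible $B$.
\item[(ii)] If $\tr(1+L)^{-1}=\infty$, then $\tau=\infty$ for every approximately controllable system with finitely many inputs.
\end{itemize}
\end{Corollary}

\begin{proof}
In case (i), $\tr(\sigma+L)^{-1}\to0$ by dominated convergence, so $\delta(A)=0$. In case (ii), $\tr M(\sigma)=\infty$ for all $\sigma>0$, so $\delta(A)=\infty$. Now apply Theorem \ref{th:trace}.
\end{proof}

For instance, take a uniformly elliptic second order operator in divergence form, with bounded measurable coefficients and Dirichlet conditions, on a bounded open subset of $\R^d$. After a shift, the $n$-th eigenvalue of $L$ is comparable to $n^{2/d}$. So case (i) occurs for $d=1$ and case (ii) for $d\ge2$.

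We shall need one explicit bound. Suppose that Lemma \ref{lm:form}(i) holds with $L=-\partial_x^2$ on an interval of length $\ell$, with Dirichlet conditions. By Proposition \ref{pr:trace} and comparison with an integral, for every admissible $B$ and every $\sigma\ge0$,
\begin{equation}\label{eq:interval}
w(\sigma)\le\sum_{n\ge1}\frac2{\sigma+\pi^2n^2/\ell^2}\le\min\Big\{\frac{\ell^2}3,\frac\ell{\sqrt\sigma}\Big\}.
\end{equation}

\section{Examples}\label{s:examples}

\subsection{Transport and delay equations}

Let $X=\bigoplus_{j=1}^NL^2(0,\ell_j)$ and $Af=-f'+Pf$, where $P\in\Lc(X)$ is arbitrary. The boundary condition is $(f_j(0))_j=\Gamma\,(f_j(\ell_j))_j$, with $\Gamma$ an arbitrary matrix. Multiplication by $e^{cx}$, with $c$ large, reduces the problem to the case $\|\Gamma\|\le1$, in which Assumption \ref{hp:qc} holds.

If $P=0$ and $\Gamma=0$, then on each interval $M(\sigma+i\xi)$ has the continuous kernel $e^{-\sigma|x-x'|-i\xi(x-x')}$. Its trace is therefore $\ell:=\sum_j\ell_j$. Changing $\Gamma$ changes the resolvent by an operator of rank at most $N$. By Lemma \ref{lm:delta}, $\delta(A)=\ell$ for all $P$ and all $\|\Gamma\|\le1$. We conclude that:
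\begin{itemize}
\item $\tau\le\ell$ for every admissible $B$;
\item $\tau\ge\ell/m$ for every approximately controllable system with $m$ inputs, so that $\tau=\ell$ if $m=1$.
\end{itemize}

The example at the end of \cite[Appendix C]{AG1} has $N=1$, $\ell=1$, $P=0$, $\Gamma=0$ and $Bu=u\,\mathbf 1_{[0,1/4]}$. Each function $\mathbf 1_{[a,1]}$ is a finite sum of shifts of $\mathbf 1_{[0,1/4]}$, so $X_0=X$. Hence $H_t$ is strictly increasing for $t<1$ and constant for $t>1$.

Consider next $x'(t)=a_0x(t)+a_1x(t-h)+b_0u(t)$, with matrix coefficients, in the space $\C^n\times L^2(-h,0;\C^n)$. The semigroup is quasi-contractive. Up to an operator of finite rank, its resolvent is that of the direct sum of the zero generator on $\C^n$ and of $n$ nilpotent shifts on $]-h,0[$. So $\delta(A)=nh$. We recover the bound $\tau\le nh$ (compare \cite{BJL,Fue}), with equality for approximately controllable systems with one input.

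\subsection{Diagonal cases}

Let $Ae_n=-\lambda_ne_n$ in an orthonormal basis, with $\inf_n\re\lambda_n>-\infty$. Then
\[
\tr M(s)=\sum_n\frac{2\re(s+\lambda_n)}{|s+\lambda_n|^2}.
\]
For imaginary $\lambda_n$ this is $2\pi$ times a Poisson average of the counting measure of the spectrum, as in the Ingham--Beurling theory. For real $\lambda_n\ge1$ we get $\delta(A)=0$ if the M\"untz series $\sum1/\lambda_n$ converges, and $\delta(A)=\infty$ otherwise.

With infinitely many inputs, a selfadjoint generator can have any saturation time $T\in\,]0,\infty[$. Take the direct sum over $n\ge1$ of the single-input systems on $\C^n$ with
\[
\lambda_{n,j}=\frac{2n}T+\frac jn\quad(1\le j\le n),\qquad b_n=n^{-1/2}(1,\dots,1).
\]
Each of them is controllable. By Proposition \ref{pr:trace} its delay function is $\sum_j2/(\sigma+\lambda_{n,j})$. For $\sigma\ge0$ this is less than $T$ and tends to $T$ as $n\to\infty$. Hence the direct sum has $w(\sigma)=T$ for all $\sigma\ge0$, and $\tau=T$.

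\subsection{Degenerate parabolic equations}

Let $I$ be an interval of length $\ell<\infty$ and $X=U=\bigoplus_kL^2(I)$, where $k$ runs over a countable set of transversal modes. We consider
\begin{equation}\label{eq:degenerate}
\partial_ty_k=\partial_x^2y_k-p_k(x)y_k+b(x)u_k,\qquad y_k|_{\partial I}=0 .
\end{equation}
The choice $p_k=\pi^2k^2|x|^{2\nu}$ gives the Grushin equation on a rectangle. The choice $p_k=ikq(x)$, with $q$ real, gives an equation of Kolmogorov type on a cylinder.

\begin{Theorem}\label{th:degenerate}
Let $b\in L^\infty(I)$, $b\neq0$. For each $k$ let $p_k\in L^\infty(I)$ with $\re p_k\ge0$; no bound uniform in $k$ is required. Then system \eqref{eq:degenerate} satisfies $H_t=H$ for every $t>0$, and
\[
V_\infty(x)\le V(t,x)\le2\,e^{8\ell^2/t}\,V_\infty(x)\qquad\forall x\in X,\ \forall t>0 .
\]
Every state that can be reached from $0$ can be driven back to $0$ in any positive time.
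\end{Theorem}

\begin{proof}
The semigroup has norm at most $e^{-\pi^2t/\ell^2}$. Each mode satisfies \eqref{eq:interval}, and hence so does the direct sum. By \eqref{eq:logder}, inequality \eqref{eq:integrated} holds with $C=\ell$ and $\alpha=1/2$, that is,
\[
\|\ph\|_0^2\le e^{4\ell\sqrt\sigma}\|\ph\|_\sigma^2 .
\]
Take $\sqrt\sigma=2\ell/t$. Then $w(\sigma)\le t/2$, and \eqref{eq:cheb} gives $Q_\infty\le2e^{8\ell^2/t}Q_t$. This proves the estimate and the equality $H_t=H$. Finally $e^{tA}H=e^{tA}H_t\subseteq H_{2t}=H_t$, which is the last claim.
\end{proof}

Take the Grushin equation with $I=\,]-1,1[$, and let $b$ be the indicator function of an interval whose closure does not contain $0$. Null controllability then fails in small time if $\nu=1$, and in every time if $\nu>1$ \cite{BCG}. By Theorem \ref{th:degenerate}, the reachable space is nevertheless the same at all times. An initial state $y_0$ can be driven to $0$ in time $t$ exactly when $e^{tA}y_0$ belongs to the fixed space $H$.

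\subsection{The heat equation in the whole space}

Let $X=U=L^2(\R^d)$ and consider
\begin{equation}\label{eq:heat}
\partial_ty=\Delta y+b(x)u,\qquad b\in L^\infty(\R^d),\quad b\ne0 .
\end{equation}
Here the spectrum is continuous, and in general the system does not split into modes. We write $\mu=|b|^2dx$, and $\mathsf B(a,\rho)$ for the open ball. The relevant condition is
\begin{equation}\label{eq:doubling}
\exists\,\rho,C>0:\qquad\mu(\mathsf B(a,2\rho))\le C\mu(\mathsf B(a,\rho))\quad\forall a\in\R^d .
\end{equation}

\begin{Theorem}\label{th:heat}
Consider system \eqref{eq:heat}.
\begin{itemize}
\item[(i)] In any dimension, if \eqref{eq:doubling} fails then $\tau=\infty$.
\item[(ii)] If $d=1$ and \eqref{eq:doubling} holds, then $\tau=0$.
\item[(iii)] If $d\ge2$, there is an open set $E$ such that $b=\mathbf 1_E$ satisfies \eqref{eq:doubling} and $\tau=\infty$.
\end{itemize}
\end{Theorem}

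\begin{proof}
(i) Suppose that $\tau<t<\infty$, so that $Q_{4t}\le C_1Q_t$. Fix $a\in\R^d$ and set
\[
z(x)=e^{-|x-a|^2/(4t)},\qquad g(\theta)=\int e^{-|x-a|^2/(2\theta)}\ud\mu(x).
\]
The function $g$ is finite and increasing, and $\|\ph_z(r)\|^2=(t/(t+r))^d\,g(t+r)$. Comparing the integrals over $[3t,4t]$ and $[0,t]$, we find $g(4t)\le5^dC_1\,g(2t)$. Splitting the integral which defines $g(2t)$, we also have
\[
g(2t)\le\mu(\mathsf B(a,\rho))+e^{-\rho^2/(8t)}g(4t).
\]
Choose $\rho$, independently of $a$, so that $5^dC_1e^{-\rho^2/(8t)}\le1/2$. Then
\[
e^{-\rho^2/t}\mu(\mathsf B(a,2\rho))\le g(2t)\le2\mu(\mathsf B(a,\rho)),
\]
which is \eqref{eq:doubling}.

\medskip
(ii) We shall prove that $w(\sigma)\le90\rho/\sqrt\sigma$ for large $\sigma$. The claim then follows from Theorem \ref{th:main}.

For $j\in\Z$ let $I_j=\mathsf B(2j\rho,\rho)$ and $m_j=\mu(I_j)$. By \eqref{eq:doubling}, moving an interval of radius $\rho$ by $\pm\rho$ multiplies its measure by at most $C$. So $m_{j\pm1}\le C^2m_j$. The numbers $m_j$ are bounded, and they are all positive since $\mu\neq0$. We denote by $|\cdot|_m$ the norm of $\ell^2(\Z)$ with weights $m_j$. For this norm, shifting the index by $\pm2$ is an operator of norm at most $C^2$.

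Choose arbitrary points $x_j\in I_j$, and let $J_j=\,]x_{j-2},x_{j+2}[$. The distances $\ell_j^\pm=|x_{j\pm2}-x_j|$ are at least $2\rho$, and $|J_j|\le10\rho$. Fix $z\in H^2(\R)$ and let $v(r,\cdot)=e^{r\Delta}z$. Let $v_j$ solve the heat equation on $J_j$ with zero Dirichlet conditions and initial datum $z|_{J_j}$. Set
\[
f_j(r)=v(r,x_j),\qquad g_j(r)=v_j(r,x_j).
\]
Point evaluation is an admissible observation for the Dirichlet heat equation on $J_j$. This follows from the energy estimate and the inequality $|\phi(x_j)|^2\le|J_j|\,\|\phi'\|^2_{L^2}$ on $H_0^1(J_j)$. So \eqref{eq:interval}, extended by density to initial data in $L^2(J_j)$, gives
\begin{equation}\label{eq:local}
|\hat g_j(s)|^2\le\frac{10\rho}{\sqrt\sigma}\,\|g_j\|_\sigma^2,\qquad\re s=\sigma>0 .
\end{equation}

The function $\hat v(s,\cdot)-\hat v_j(s,\cdot)$ solves $\phi''=s\phi$ on $J_j$, with boundary values $\hat f_{j\pm2}(s)$. Writing $\zeta=\sqrt s$ and evaluating at $x_j$, we obtain
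\[
\hat f_j(s)-\hat g_j(s)=\frac{\sinh(\zeta\ell_j^-)}{\sinh(\zeta|J_j|)}\,\hat f_{j+2}(s)
+\frac{\sinh(\zeta\ell_j^+)}{\sinh(\zeta|J_j|)}\,\hat f_{j-2}(s).
\]
Since $\re\zeta\ge\sqrt\sigma$, both coefficients have modulus at most
\[
\eps(\sigma)=\frac{2e^{-2\rho\sqrt\sigma}}{1-e^{-8\rho\sqrt\sigma}} .
\]
The sequence $\hat f(s)=(\hat f_j(s))_j$ has finite norm, because $\hat v(s,\cdot)\in H^1(\R)$. Take $\sigma$ so large that $2C^2\eps(\sigma)\le1/2$; this condition involves only $\rho$ and $C$. Then, on the whole line $\re s=\sigma$,
\[
\tfrac12|\hat f(s)|_m\le|\hat g(s)|_m\le\tfrac32|\hat f(s)|_m .
\]
We use in turn the first inequality, \eqref{eq:local}, and the second inequality together with Plancherel's theorem:
\[
\sum_jm_j|\hat v(s,x_j)|^2\le\frac{40\rho}{\sqrt\sigma}\sum_jm_j\|g_j\|_\sigma^2
\le\frac{90\rho}{\sqrt\sigma}\sum_jm_j\|v(\cdot,x_j)\|_\sigma^2 .
\]
The inequality between the first and the last term holds for every choice of $(x_j)$. We integrate it with respect to the product of the probability measures $m_j^{-1}\mu|_{I_j}$. By Tonelli's theorem,
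\[
\int_\R|\hat v(s,x)|^2\ud\mu(x)\le\frac{90\rho}{\sqrt\sigma}\int_0^\infty e^{-2\sigma r}\int_\R|v(r,x)|^2\ud\mu(x)\ud r .
\]
By \eqref{eq:W}, this is the required bound on $w(\sigma)$.

\medskip
(iii) Let $E=\bigcup_{n\in\Z^d}\mathsf B(n,\eps_n)$ with $\eps_n=(4+|n|)^{-1}$. Balls at bounded distance from each other have comparable radii, so \eqref{eq:doubling} holds. Suppose that $Q_{t'}\le C_1Q_t$ for some $t'>t$.

Let $z$ be a Schwartz function and $v=e^{r\Delta}z$. Apply the inequality to $z(\cdot-n_0)$, divide by $|\mathsf B(0,\eps_{n_0})|$, and let $n_0\to\infty$ in $\Z^d$. The ratio $\eps_{n_0+n}/\eps_{n_0}$ tends to $1$ and is at most $1+|n|$. So dominated convergence gives
\begin{equation}\label{eq:lattice}
\int_0^{t'}\sum_n|v(r,n)|^2\ud r\le C_1\int_0^t\sum_n|v(r,n)|^2\ud r .
\end{equation}
Choose $\vartheta\in\R^d$ so that the numbers $\lambda_k=|\vartheta+2\pi k|^2$, $k\in\Z^d$, are positive and distinct. For a finitely supported family $(c_k)$ and $\eta>0$ take
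\[
z(x)=e^{-\eta^2|x|^2}\sum_kc_ke^{i(\vartheta+2\pi k)\cdot x},\qquad p(r)=\sum_kc_ke^{-\lambda_kr}.
\]
On $\Z^d$ all these plane waves equal $e^{i\vartheta\cdot n}$. By the explicit formula for the heat flow of a modulated Gaussian,
\[
\eta^d\sum_n|v(r,n)|^2\to(\pi/2)^{d/2}|p(r)|^2\qquad\text{as }\eta\to0,
\]
uniformly on $[0,t']$. Hence \eqref{eq:lattice} yields $\int_0^{t'}|p|^2\le C_1\int_0^t|p|^2$ for all such $p$. Since $d\ge2$, we have $\sum_k1/\lambda_k=\infty$. By M\"untz's theorem (see \cite{BE}) the functions $p$ are then dense in $L^2(0,t')$. The inequality would extend to $p=\mathbf 1_{[t,t']}$, which is absurd.
\end{proof}

On the line, let $b=\mathbf 1_E$ with $E=\bigcup_{n\in\Z}\,]n,n+\eps_n[$. If $\eps_n=2^{-|n|-1}$, then \eqref{eq:doubling} holds and the reachable space is independent of time. If $\eps_n=2^{-n^2-1}$, then \eqref{eq:doubling} fails and the reachable space is strictly increasing for all times. Both sets have finite measure, so neither system is null controllable at any time \cite{EV,WWZZ}. We do not know a geometric characterization of $\tau<\infty$ when $d\ge2$.

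\section*{Appendix}
\appendix

\section{Operator ranges}\label{a:ranges}

For a bounded operator $Q\ge0$ on $X$ we denote by $Q^{-1/2}$ the pseudoinverse of $Q^{1/2}$. We set $\|Q^{-1/2}x\|=+\infty$ when $x\notin\Ran Q^{1/2}$. The following facts are forms of Douglas' lemma \cite{Dou}.

\begin{Proposition}\label{pr:douglas}
Let $Q,Q'\ge0$ be bounded operators on $X$.
\begin{itemize}
\item[(i)] $\|Q^{-1/2}x\|^2$ is the least $c\ge0$ such that $|\ip xz|^2\le c\ip{Qz}z$ for all $z\in X$, and it is $+\infty$ if there is no such $c$.
\item[(ii)] $\Ran (Q')^{1/2}\subseteq\Ran Q^{1/2}$ if and only if $Q'\le CQ$ for some $C>0$.
\item[(iii)] For $C>0$, we have $Q'\le CQ$ if and only if $\|Q^{-1/2}x\|^2\le C\|(Q')^{-1/2}x\|^2$ for all $x\in X$.
\end{itemize}
\end{Proposition}

\section{Proofs}\label{a:proofs}

\begin{proof}[Proof of Lemma \ref{lm:delta}]
(i) Fix $\sigma>\gamma$ and an orthonormal basis $(e_n)$ of $X$. Each partial sum $\sum_{n\le N}2\re\ip{R(s)e_n}{e_n}$ is bounded and harmonic on $\{\re s\ge\sigma\}$. It is therefore bounded there by its supremum on the line $\re s=\sigma$, and so by $\sup_\xi\tr M(\sigma+i\xi)$. Now let $N\to\infty$.

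(ii) The generator $A+P$ satisfies Assumption \ref{hp:qc} with constant $\gamma+\|P\|$. Let $M_P(s)$ be the corresponding operator. Take $\sigma$ so large that $\eps=\|P\|/(\sigma-\gamma)<1$. Then $S=(I-PR(s))^{-1}$ has norm at most $(1-\eps)^{-1}$, and $(s-A-P)^{-1}=R(s)S$. Given $f\in X$, put $g=Sf$ and $x=R(s)g$, so that $f=g-Px$. By \eqref{eq:Mpos},
\[
\ip{M_P(s)f}f=2\re\ip x{g-Px}\le\ip{M(s)g}g+2\|P\|\,\|x\|^2\le(1+\eps)\ip{M(s)g}g .
\]
Hence $\tr M_P(s)\le(1+\eps)(1-\eps)^{-2}\tr M(s)$. Letting $\sigma\to\infty$ we get $\delta(A+P)\le\delta(A)$. The reverse inequality follows by symmetry.

(iii) Let $R'$ be the resolvent of $A'$, and use the same $\gamma$ for both generators. The resolvent identity gives
\[
R(s)-R'(s)=\big(I+(s_0-s)R(s)\big)\big(R(s_0)-R'(s_0)\big)\big(I+(s_0-s)R'(s)\big),
\]
so the rank $k$ of the difference does not depend on $s$. The two operators $M(s)$ differ by an operator of rank at most $2k$ and norm at most $4/(\sigma-\gamma)$. Thus their traces are both infinite or differ by at most $8k/(\sigma-\gamma)$.
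\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:form}]
(i) Assumption \ref{hp:qc} holds with $\gamma=-\lambda_0$. For $x=R(s)f$ we have
\[
\|(\sigma+L)^{1/2}x\|^2\le\re\ip fx\le\|(\sigma+L)^{-1/2}f\|\,\|(\sigma+L)^{1/2}x\| .
\]
Hence $\|(\sigma+L)^{1/2}x\|\le\|(\sigma+L)^{-1/2}f\|$, and so
\[
\ip{M(s)f}f=2\re\ip fx\le2\|(\sigma+L)^{-1/2}f\|^2 .
\]

(ii) The form domain is $D(L^{1/2})$, and $-\re\ip{Ax}x=\|L^{1/2}x\|^2$ on $D(A)$, so (i) applies. Let $x=R(\sigma)f$. The Cauchy--Schwarz inequality for sectorial forms \cite[Chapter VI, \S1]{Kat}, applied to $\mathfrak a+\sigma$, gives
\[
|\ip fv|=|(\mathfrak a+\sigma)(x,v)|\le(1+\kappa)\,\|(\sigma+L)^{1/2}x\|\,\|(\sigma+L)^{1/2}v\|\qquad\forall v\in D(L^{1/2}).
\]
Therefore
\[
\|(\sigma+L)^{-1/2}f\|^2\le(1+\kappa)^2\|(\sigma+L)^{1/2}x\|^2=\tfrac12(1+\kappa)^2\ip{M(\sigma)f}f.\qedhere
\]
\end{proof}

\end{document}
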